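# A Sharp Horizon Limit for Bayesian CVaR Control: Latent Linear Systems with Gaussian Priors and a Yield-Planning Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian controllers that penalize the conditional value-at-risk (CVaR) of a constraint average over all models in the posterior, unstable ones included. This article determines how far ahead such a penalty remains informative. For linear systems of any order with latent state, known nondegenerate Gaussian noise, bounded inputs, open-loop data, and a Gaussian prior, the limit equals the record length $T$. If the true system is stable, the posterior CVaR of the output magnitude $H$ steps ahead is bounded in probability for $H\le(1-\varepsilon)T$ and superexponentially large for $H\ge(1+\varepsilon)T$. This holds for every causal control law and every fixed signal-to-noise ratio, while the value-at-risk stays bounded at all horizons. A yield-planning example with one unknown parameter and a bounded prior shows that the same limit can defeat the synthesis–validation procedure of Lefringhausen et al. With exact expectations or sufficiently many training scenarios, the optimizer applies almost no input beyond about $T$ steps, whatever the risk weight. The procedure certifies a yield of only about $\min(H,T)$, although about $H$ is certifiable. Dividing each scenario's constraint by its own growth factor closes the gap in this example.

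## 1 Introduction

Chance constraints are hard to optimize directly, so learning-based controllers often replace them by the conditional value-at-risk (CVaR) [2]. Lefringhausen, Daniels, Fink, and Hirche [1] do this for systems with unknown dynamics and latent states. They penalize the posterior CVaR of the constraint and adjust the penalty weight until an independent test certifies the plan. Their lower bound on the probability of success requires an input with non-positive CVaR, a condition they note is only sufficient. Two questions remain:

1. **Range of the guarantee:** For which horizons can the posterior CVaR be small?
2. **Range of the procedure:** When it cannot, does some weight still produce a certifiable plan?

The conservatism of CVaR approximations is well known [3]. Jiang and Xie [4, 5] reduce it by searching over a cost budget and testing the chance constraint directly. Chen and Jiang [6] reduce it by rescaling individual scenarios. These works take the distribution as given, so they do not relate the loss to the amount of data.

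Parameter uncertainty is also known to dominate long-run forecasts [7, 8]. The closest classical fact concerns an observed autoregression with a flat prior and unknown noise variance. Its coefficient has a Student posterior, so the predictive mean exists only for horizons below roughly the sample size. In control, Umenberger and Schön [9] observe that the posterior expected infinite-horizon cost is infinite, and they average over a credible region instead. In the present setting, the priors are proper, the noise levels are known, and every finite-horizon moment exists. The issue is the size of these moments and their effect on the synthesized input.

This article makes three contributions.

(i) For latent-state models with an unknown linear part, bounded nonlinearities, bounded inputs, and Gaussian noise, any prior of full support makes the $p$th predictive moment explode once $pH\ge(1+\varepsilon)T$. This holds for every record of bounded mean square and every causal control law.

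(ii) For linear systems of any order with open-loop data and a prior dominated by a Gaussian, no explosion occurs for $pH\le(1-\varepsilon)T$, on average over such records. For Gaussian priors and stable true systems, the critical horizon is therefore exactly $T$ for the CVaR and $T/2$ for a quadratic terminal cost.

(iii) In a yield-planning example, the procedure of [1] certifies targets below $\min(H,T)$ and fails above it, to leading order. This holds for exact expectations and for sufficiently large training sets. The certifiable yield is about $H$, so the loss is an arbitrarily large factor.

The validity of the certificates in [1] is unaffected. The results limit the ability of the synthesis step to find a plan that passes validation.

**Outline.** Section 2 states the problem. Section 3 proves the horizon limit, Section 4 treats bounded priors, and Section 5 analyzes the example. Section 6 concludes.

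**Notation.** The record length, called $t_0$ in [1], is $T$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. Constants $c,c_1>0$ and those implied by $\lesssim$ may change between lines. They depend only on quantities held fixed, never on $T$, $H$, or the unknown parameter.

## 2 Problem Formulation

The parameter $\theta$ is drawn from a prior $\Pi$, and the data are $\mathbb D=(u_{0:T-1},y_{0:T-1})$. A *scenario* consists of $\theta$, the current state, and the future noise, drawn from their conditional law given $\mathbb D$. An input sequence $u$ has cost $J(u)$, constraint value $Z(u)$, and violation probability $\nu(u)=\mathbb P(Z(u)>0\mid\mathbb D)$. The goal is $\nu(u)\le\alpha$.

For $\tau\in(0,1)$, $\mathrm{VaR}_\tau$ is the $(1-\tau)$-quantile, and $\mathrm{CVaR}_\tau(Z)=\min_z\{z+\mathbb E(Z-z)_+/\tau\}$. The definition gives, for all $z\in\mathbb R$ and all events with $\mathbb P(\mathcal A)\ge\tau$,

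$$
\mathbb E[Z\mid\mathcal A]\le \mathrm{CVaR}_\tau(Z)\le z+\mathbb E|Z-z|/\tau. \tag{1}
$$

The procedure of [1] makes at most $n_{\max}$ attempts. Each attempt chooses a weight $\omega\in[0,1]$ and solves

$$
\min_u\ (1-\omega)\,\mathbb E[J(u)]+\omega\,\mathrm{CVaR}_\tau(Z(u)), \tag{2}
$$

with $\tau=\alpha$ by default. The analysis in [1] uses posterior expectations in (2), and the implementation uses averages over $K$ training scenarios. Each minimizer is tested on $K_{\rm val}$ fresh scenarios.

We need three properties of the procedure. A candidate with no violations is certified. A candidate with $K_{\rm val}$ violations is not. The weight $\omega=1$ is tried if all earlier attempts fail. The success bound in [1, Theorem 2] is zero whenever $\min_u\mathrm{CVaR}_\alpha(Z(u))>0$.

Section 3 concerns the models

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+\varphi_\theta(x_t,u_t)+v_t,\\
y_t&=Cx_t+\psi_\theta(x_t,u_t)+w_t,
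\end{aligned}\tag{3}
$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R$, and $\theta$ contains $(A,B,C)$.

**Assumption 1 (Model class).** *The functions $\varphi_\theta,\psi_\theta$ are measurable and uniformly bounded. The variables $x_0$, $v_t\sim\mathcal N(0,Q)$, and $w_t\sim\mathcal N(0,\sigma^2)$ have known nondegenerate Gaussian laws and are independent of each other and of $\theta$. All inputs lie in a fixed compact set, and the past inputs are deterministic.*

Let $r$ be the spectral radius of $A$ and let $\rho=\max(1,r)$. Records of bounded mean square form the event

$$
\mathcal R_M=\Big\{\textstyle\sum_{t<T}y_t^2\le M^2T\Big\}.
$$

## 3 Horizon Limit for Latent-State Models

An unstable model can explain a bounded record if the process noise happens to keep the unstable mode small. For a pole $a$, this has probability about $a^{-T}$. The mode then grows by $a^H$ over the planning horizon. This section shows that the balance of these two factors determines the limit.

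### 3.1 Divergence Beyond the Record Length

Let $e_1$ be the first unit vector, and define

$$
\Theta_a=\{\theta:\ \|A-ae_1e_1^\top\|\le1,\ \|B\|\le1,\ |C-e_1^\top|\le1/4\}.
$$

**Theorem 1 (Lower bound).** *Let Assumption 1 hold and fix $M$. There are $c,a_0>0$ such that, for all $T,H\ge1$, all $a\ge a_0$, every record in $\mathcal R_M$, and every causal control law,*

$$
\mathbb P\big(|y_{T+H}|\ge(a/4)^H\mid\mathbb D\big)\ge\Pi(\Theta_a)\,a^{-T}c^{T+H}. \tag{4}
$$

*Consequently, if the prior on $(A,B,C)$ has full support and $p,\varepsilon>0$ are fixed, then*

$$
\frac{1}{T+H}\log\mathbb E\big[|y_{T+H}|^p\mid\mathbb D\big]\to\infty\qquad(T\to\infty),
$$

*uniformly over these records, these laws, and all $H$ with $pH\ge(1+\varepsilon)T$.*

**Proof.** Write $x=(\xi,x^\perp)$ with $\xi=e_1^\top x$, and let $\theta\in\Theta_a$ with $a\ge2$. Consider

$$
\mathcal B=\{|\xi|\le1/a,\ |x^\perp|\le1\},\qquad \mathcal B'=\{1\le\xi\le2,\ |x^\perp|\le1\}.
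$$

For $x\in\mathcal B$ we have $|Ax|\le1+\sqrt2$. Hence the transition density from $\mathcal B$ is bounded below on $\mathcal B\cup\mathcal B'$ by a constant independent of $a$. The same holds for the density of $x_0$. Since the volume of $\mathcal B$ is proportional to $1/a$, the event

$$
\mathcal E=\{x_0,\dots,x_{T-1}\in\mathcal B,\ x_T\in\mathcal B'\}
$$

has probability at least $c^Ta^{-T}$ given $\theta$.

On $\mathcal E$, the joint measurement density is at least $\exp(-c_1\sum_t(1+y_t^2))\ge c^T$. The marginal density of the record is at most $(2\pi\sigma^2)^{-T/2}$. Bayes' rule gives

$$
\mathbb P(\theta\in\Theta_a,\ \mathcal E\mid\mathbb D)\ge\Pi(\Theta_a)\,a^{-T}c^T.
$$

Now suppose that $\xi_t\ge\max(1,|x_t^\perp|)$ and $|v_t|\le1$. For every admissible input, $|x_{t+1}-a\xi_te_1|\le c_1\xi_t$. If $a\ge2c_1$, it follows that

$$
\xi_{t+1}\ge a\xi_t/2\ge\max(1,|x_{t+1}^\perp|).
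$$

The event that $|v_t|\le1$ for $T\le t<T+H$ and $w_{T+H}\ge0$ is independent of the past and has probability at least $c^H$. On its intersection with $\mathcal E$, we have $\xi_{T+H}\ge(a/2)^H$. For large $a_0$ this gives

$$
y_{T+H}\ge(1-\sqrt2/4)\,\xi_{T+H}-\sup|\psi|\ge(a/4)^H,
$$

which proves (4).

If $pH\ge(1+\varepsilon)T$, then $pH-T\ge\varepsilon'(T+H)$ with $\varepsilon'=p\varepsilon/(p+1+\varepsilon)$. By (4), the normalized logarithm has lower limit at least $\varepsilon'\log a-c_1$ for every fixed $a\ge a_0$. Let $a\to\infty$. ∎

### 3.2 Boundedness Within the Record Length

The converse must cover all unstable models, including those with repeated, complex, or barely observable poles. We use the following extrapolation bound, which is in the spirit of Turán's power-sum method [10].

**Lemma 1 (Extrapolation).** *If the real $n\times n$ matrix $F$ has spectral radius $\varrho$, then $F^k=\sum_{j<n}\gamma_jF^j$ with real coefficients satisfying*

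$$
\sum_{j<n}|\gamma_j|\le\sum_{i\le\min(k,n-1)}\binom ki\varrho^{k-i}(1+\varrho)^i.
$$

**Proof.** By the Cayley–Hamilton theorem, we may take the remainder of $z^k$ modulo the characteristic polynomial. Write it in Newton form at the eigenvalues $\mu_1,\dots,\mu_n$. The $i$th divided difference is a sum of $\binom ki$ monomials of degree $k-i$ in the eigenvalues. It multiplies $\prod_{l\le i}(z-\mu_l)$, whose coefficients have absolute sum at most $(1+\varrho)^i$. ∎

For a given scenario, let $Y$ be the supremum of $|y_{T+H}|$ over all admissible future inputs. It dominates the output magnitude under every causal law.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold with $\varphi=\psi=0$. Suppose the prior density of $(A,B,C)$ is at most a constant multiple of a nondegenerate Gaussian density. Fix $p\ge1$, $\varepsilon\in(0,1)$, and $M,h>0$. For all large $T$ and all $1\le H\le hT$,*

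$$
\mathbb E\big[Y^p\rho^{(1-\varepsilon)T-pH};\,\mathcal R_M\big]\lesssim I_p(T):=\int_0^1\min(T,1/\delta)^{p/2}\,d\delta. \tag{5}
$$

*In particular, $\mathbb E[Y^p;\mathcal R_M]\lesssim I_p(T)$ if $pH\le(1-\varepsilon)T$.*

The expectation includes the prior and the data. The quantity $I_p(T)$ is bounded for $p<2$, of order $\log T$ for $p=2$, and of order $T^{p/2-1}$ for $p>2$.

**Proof.** Set $N=\lceil2p\rceil$, $\eta=\varepsilon/(4(p+2N+2))$, and $m=\lfloor\eta T\rfloor$. Until Step 4, condition on $\theta$. Define

$$
L_l=\sum_{i<l}|CA^i|,\qquad G_l=\Big(\sum_{i<l}|CA^i|^2\Big)^{1/2}.
$$

Apply Lemma 1 to $F=A^s$. For fixed $k$, the coefficient sum is $\lesssim\rho^{ks}$. If $r^s\le1/\mathrm e$, the coefficient sums are summable over $k$, with a bound depending only on $n$. Splitting $L$ into blocks of length $s$ therefore gives

$$
L_{ks}\lesssim\rho^{ks}L_{ns}\ \ (k\text{ fixed}),\qquad L_\infty\lesssim L_{ns}\ \ (r^s\le1/\mathrm e). \tag{6}
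$$

*Step 1: Extrapolating the record.* Fix an integer $k$ with $k-n+1\ge4n(h+1)/\eta$. Let $\mathcal S$ be the set of integers in

$$
\Big[\frac{H+1}{k-n+1},\ \frac{H+m}{k}\Big].
$$

This interval has length at least $(m-\eta T/4)/k-1$, so $|\mathcal S|\ge cT$. For $s\in\mathcal S$, we have $ks\le H+m$ and $ns\le m$. The times $t_j=T+H-(k-j)s$ lie in $[T-m,T-1]$ for $0\le j<n$, and $t_k=T+H$.

Let $d_j=y_{t_j}-CA^{js}x_{t_0}$. By Lemma 1,

$$
y_{T+H}=d_k+\sum_{j<n}\gamma_j(y_{t_j}-d_j),\qquad\sum_j|\gamma_j|\lesssim\rho^{H+m}.
$$

Moreover,

$$
d_j=w_{t_j}+\sum_{i<js}CA^i(Bu_{t_j-1-i}+v_{t_j-1-i}).
$$

Thus the supremum of $|d_j|$ over the inputs has $L^{p/\eta}$-norm $\lesssim(1+\|B\|)(1+L_{js})$.

For each $j<n$, the map $s\mapsto t_j$ is injective. On $\mathcal R_M$, the average of $|y_{t_j}|$ over $s\in\mathcal S$ is therefore at most $(M^2T/|\mathcal S|)^{1/2}\lesssim1$. Averaging the resulting bounds on $Y$ over $s$ and using (6) yields

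$$
\|Y\mathbf 1_{\mathcal R_M}\|_{p/\eta}\lesssim\rho^{H+m}(1+\|B\|)(1+L_m). \tag{7}
$$

*Step 2: Probability of a bounded record.* Consider a segment of $l+m$ consecutive times within the record. Condition on its first state and on all earlier states and outputs. Each of its last $m$ outputs is then Gaussian with standard deviation at least $c(1+G_l)$.

On $\mathcal R_M$, at least half of these outputs have magnitude at most $M\sqrt{2T/m}\lesssim1$. By Markov's inequality applied to their number, this has conditional probability $\lesssim1/(1+G_l)$.

Partition the record into $N$ segments with $l=m$ and one with $l=l_*:=T-(2N+1)m$. Let $\mathbf v$ be a complex unit eigenvector of $A$ whose eigenvalue has modulus $r$, and put $\chi=\min(1,|C\mathbf v|)$. Then $1+G_{l_*}\ge\chi\rho^{l_*-1}$. Conditioning on the segments in turn gives

$$
\mathbb P(\mathcal R_M\mid\theta)\lesssim(1+G_m)^{-N}\chi^{-1}\rho^{-(l_*-1)}. \tag{8}
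$$

*Step 3: Combining the bounds.* Our choice of constants ensures $N(1-\eta)\ge p$ and, for large $T$,

$$
pm-(1-\eta)(l_*-1)+(1-\varepsilon)T\le-\varepsilon T/2.
$$

Apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$. By (7) and (8), the expectation in (5), conditional on $\theta$, is

$$
\lesssim(1+\|B\|)^p\chi^{-(1-\eta)}\Big(\frac{1+L_m}{1+G_m}\Big)^p\rho^{-\varepsilon T/2}. \tag{9}
$$

Let $\delta=|\log r|$. We claim that the product of the last two factors is $\lesssim\min(T,1+1/\delta)^{p/2}$. The Cauchy–Schwarz inequality gives $L_m\le\sqrt m\,G_m$. For $r\ge1$, the claim follows from $T^{p/2}\mathrm e^{-\varepsilon T\delta/2}\lesssim\min(T,1/\delta)^{p/2}$.

For $r<1$, take $s=\lceil1/\delta\rceil$. If $ns\ge m$, then $L_m\le\sqrt{ns}\,G_m$. Otherwise (6) gives $L_m\lesssim L_{ns}\le\sqrt{ns}\,G_m$. This proves the claim.

*Step 4: Integrating over the prior.* The prior density is at most a multiple of a centered isotropic Gaussian density, under which $A,B,C$ are independent. The factor involving $B$ is integrable.

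For fixed $A$, the real or imaginary part of $\mathbf v$ has norm at least $1/\sqrt2$. Hence $\mathbb E_C[\chi^{-(1-\eta)}]\lesssim1$, uniformly in $A$.

Finally, $\log r$ is the sum of $\log\|A\|_{\rm F}$ and a function of $A/\|A\|_{\rm F}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. These terms are independent, and the first has a bounded density. So does $\log r$, and integrating (9) proves (5). ∎

### 3.3 Consequences for the CVaR Penalty

**Corollary 1 (Sharp horizon limit).** *Let Assumption 1 hold with $\varphi=\psi=0$ and a nondegenerate Gaussian prior. Fix $\alpha,\varepsilon\in(0,1)$. Conditionally on the true system being stable, the posterior risk measures of $|y_{T+H}|$ satisfy the following as $T\to\infty$, uniformly over causal laws.*

*(a) For any sequence of horizons, $\mathrm{VaR}_\alpha$ is bounded in probability.*

*(b) If $H\le(1-\varepsilon)T$, then $\mathrm{CVaR}_\alpha$ is bounded in probability.*

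*(c) If $H\ge(1+\varepsilon)T$, then $T^{-1}\log\mathrm{CVaR}_\alpha\to\infty$ in probability.*

**Proof.** For each stable $\theta$, the second moments of $y_t$ and $Y$ are bounded uniformly in $t,T,H$. By dominated convergence, $\mathbb P(\mathcal R_M^c,\,r<1)$ and $\mathbb P(Y>b,\,r<1)$ tend to zero uniformly in $T,H$ as $M,b\to\infty$.

By (8) and dominated convergence, $\mathbb P(\mathcal R_M,\,r\ge1)\to0$ as $T\to\infty$. Markov's inequality applied to $\mathbb P(Y>b\mid\mathbb D)\mathbf 1_{\mathcal R_M}$ gives (a).

By (1), the CVaR lies between $\mathbb E[|y_{T+H}|\mid\mathbb D]$ and $\mathbb E[Y\mid\mathbb D]/\alpha$. Theorem 2 with $p=1$ and Markov's inequality give (b). Theorem 1 gives (c). ∎

Beyond the limit, the success bound of [1] is therefore zero with probability tending to one for any constraint with $Z\ge|y_{T+H}|-b$, where $b$ is fixed. Taking $p=2$ places the corresponding limit for a quadratic terminal cost at $T/2$.

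**Remark 1 (Role of the latent state).** The threshold does not depend on the excitation or on $\sigma>0$. With exact state measurements, excitation does help. Consider the measured system $x_{t+1}=ax_t+u_t+v_t$ with unit noise variance and a Gaussian prior. Its posterior is $\mathcal N(\hat a,1/(T\Gamma))$, where $\Gamma$ is at least the mean square of the regressors $x_t$. For $|\hat a|<1<|a|$,

$$
(a-\hat a)^2\ge4(|a|-1)(1-|\hat a|).
$$

If $H\le T\Gamma(1-|\hat a|)$, then $|a|^H\le\exp(T\Gamma(a-\hat a)^2/4)$ for these $a$. The contribution $\mathbb E[|a|^H;|a|>1\mid\mathbb D]$ is then $\lesssim\exp(-T\Gamma(1-|\hat a|)^2/4)$. Larger inputs make $\Gamma$, and hence this range of horizons, arbitrarily large.

## 4 Mirror-Image Models

Theorem 1 uses the far tail of the prior, so one might hope to remove the limit by truncation. However, slightly unstable poles can produce the same threshold.

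Consider a sampled Ornstein–Uhlenbeck disturbance with known intensity $\Lambda$ and unknown decay rate $\lambda$:

$$
z_{t+1}=az_t+q_\lambda n_t,\quad z_0=0,\quad a=\mathrm e^{-\lambda},\quad q_\lambda^2=\Lambda\frac{1-\mathrm e^{-2\lambda}}{2\lambda}. \tag{10}
$$

The $n_t$ are independent standard Gaussians. It is classical that the rates $\pm\lambda$ give the same bridges; see [11] for the general theory of such pairs. The next lemma turns this symmetry into a posterior inequality.

**Lemma 2 (Mirror inequality).** *Suppose the prior on $\lambda$ is symmetric about zero and the law of $\mathbb D$ given $(\lambda,z_{0:T})$ does not depend on $\lambda$. Then, for every measurable $f\ge0$,*

$$
\mathbb E[f(\lambda,z_T);\lambda<0\mid\mathbb D]\ge\mathbb E[\mathrm e^{-\lambda T}f(-\lambda,z_T);\lambda>0\mid\mathbb D].
$$

**Proof.** Let $\lambda>0$. We have $q_{-\lambda}=q_\lambda/a$ and

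$$
(z_{t+1}-az_t)^2-(az_{t+1}-z_t)^2=(1-a^2)(z_{t+1}^2-z_t^2).
$$

Summing over $t$ shows that the path densities satisfy

$$
\frac{p_{-\lambda}(z_{1:T})}{p_\lambda(z_{1:T})}=\exp\big(-\lambda T+\lambda z_T^2/\Lambda\big)\ge\mathrm e^{-\lambda T}.
$$

Substitute $\lambda\mapsto-\lambda$ in the numerator of Bayes' formula. ∎

The lemma allows any plant driven by $z$ and any sensor. After $75$ measurements, for instance, the pole $1/0.95\approx1.053$ retains at least $0.95^{75}\approx2\%$ of the likelihood of the pole $0.95$.

## 5 Example: Yield Planning

A large CVaR makes the guarantee of [1] vacuous, but calibration could still succeed. This section gives an instance on which it fails. As in the case study of [1], the inputs are box-constrained and costly, and there is one terminal yield constraint. The crop model of [1] itself is not covered.

### 5.1 Model and Prior

Biomass accumulates with a fluctuating efficiency:

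$$
x_{t+1}=x_t+(1+z_t)u_t,\qquad y_t=x_t+w_t,\qquad x_0=0.
$$

Here $u_t\in[0,1]$, the $w_t\sim\mathcal N(0,\sigma^2)$ are independent, and $z$ follows (10). The past inputs equal one. The only unknown parameter is $\lambda$, which is uniform on $[-\Lambda,\Lambda]$. We take

$$
\Lambda=S/T,\qquad S\le T,\qquad S\to\infty\ \text{ as }T\to\infty.
$$

The sequence $S$ may grow arbitrarily slowly.

### 5.2 Objective and Constraint

Fix $h,b>0$ and $\alpha\in(0,1/2]$, and let $H=\lfloor hT\rfloor$. Write $u_k$ for the input at time $T+k$, and let $\bar u=T^{-1}\sum_{k<H}u_k$. The biomass must increase by $bT$, so

$$
Z(u)=bT-(x_{T+H}-x_T)=T(b-\bar u)-\sum_{k<H}u_kz_{T+k}.
$$

The cost is any continuous function of the inputs with $J(0)=0<J(u)$ for $u\ne0$. For convex $J$, problem (2) is convex.

Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to the distribution used in (2). It is either the posterior predictive distribution or the empirical distribution of $K\ge\mathrm e^{2S}$ independent scenarios. Every sequence $K\to\infty$ meets this condition for a suitable $S$.

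### 5.3 Analysis

All limits below are in probability, conditionally on the true disturbance being stable, that is, on $\lambda>0$. Error terms are uniform over the inputs, weights, and tail levels concerned.

**Theorem 3 (Certifiable yield).** *In the setting of Sections 5.1 and 5.2, the following hold for every $\varepsilon\in(0,1)$.*

*(a) $\nu(u)\to0$ if $\bar u\ge b+\varepsilon$, and $\nu(u)\to1$ if $\bar u\le b-\varepsilon$.*

*(b) For all $\omega\in[0,1]$ and $\tau\in(0,1/2]$, every minimizer of (2) satisfies $\sum_{k\ge(1+\varepsilon)T}u_k=o(T)$.*

*(c) For $\omega=1$ and $\tau=\alpha$, every minimizer satisfies $\bar u\to\min(h,1)$.*

*(d) If $Z$ is replaced by $\tilde Z=Z/\max(1,a)^H$, the limit in (c) becomes $h$.*

*Consequently, for fixed $K_{\rm val}$ and $n_{\max}$, the success probability of the procedure tends to one if $b<\min(h,1)$ and to zero if $b>\min(h,1)$. With $\tilde Z$, it tends to one whenever $b<h$.*

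**Proof.** Put $\mu=\lambda/\Lambda$, $\kappa=S^{1/4}$, and

$$
R=y_{T-1}-(T-1)=\sum_{t\le T-2}z_t+w_{T-1}.
$$

Define

$$
\mathcal R=\{|R|\le T\},\qquad\mathcal G=\{\mu\ge1/\kappa,\ |z_T|\le\kappa\}.
$$

*Step 1: Stable scenarios.* For $\lambda>0$, we have $q_\lambda^2\le\Lambda$, $1-a\ge\lambda/2$, and $\mathrm{Var}(z_t\mid\lambda)\le1/(2\mu)$.

Consider a sum of the $z_t$, $t<T+H$, with deterministic weights in $[0,1]$. Each innovation enters it with a coefficient $\lesssim\sqrt\Lambda\min(T,1/\lambda)$. Its standard deviation given $\lambda$ is therefore

$$
\lesssim T\min\big(\sqrt S,\ 1/(\mu\sqrt S)\big). \tag{11}
$$

The integral of this bound over $\mu\in(0,1)$ is $T(1+\log S)/\sqrt S=o(T)$. It follows that $\mathbb P(\mathcal R\mid\lambda>0)\to1$. The variance bound on $z_T$ gives $\mathbb P(\mathcal G\mid\lambda>0)\to1$.

*Step 2: Upper bounds for unstable scenarios.* Let $\lambda<0$ and $\zeta=|\lambda|T$. Then $1<a\le\mathrm e$ and $\Lambda\le q_\lambda^2\le4\Lambda$.

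The coefficient of $n_j$ in $R$ is $q_\lambda(1+a+\dots+a^{T-3-j})$. For $j\le\varepsilon T/8$ and large $T$, it is at least $c\,q_\lambda T\mathrm e^{(1-\varepsilon/2)\zeta}$. Since $R$ is Gaussian given $\lambda$,

$$
\mathbb P(\mathcal R\mid\lambda)\lesssim S^{-1/2}\mathrm e^{-(1-\varepsilon/2)\zeta}. \tag{12}
$$

The density of $\zeta$ on $\{\lambda<0\}$ is $1/(2S)$, so $\mathbb P(\mathcal R,\lambda<0)\lesssim S^{-3/2}$.

Summing (10) gives $z_{T-1}=(a-1)(R-w_{T-1})+q_\lambda\sum_{t\le T-2}n_t$. Hence, for $k<H$,

$$
a^{-k-1}z_{T+k}=(a-1)R+X_k,
$$

where $(X_k,R)$ is centered Gaussian given $\lambda$ and $\mathrm{Var}(X_k\mid\lambda)\lesssim S$. On $\mathcal R$, we have $(a-1)|R|\le2\zeta$.

Šidák's inequality [12] states that centered jointly Gaussian variables satisfy $\mathbb P(|X|\le s,|R|\le t)\ge\mathbb P(|X|\le s)\mathbb P(|R|\le t)$. Taking complements in $X$ and integrating over $s$ gives $\mathbb E[|X_k|;\mathcal R\mid\lambda]\lesssim\sqrt S\,\mathbb P(\mathcal R\mid\lambda)$. With (12), we obtain

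$$
\mathbb E\big[a^{(1-\varepsilon)T-k}|z_{T+k}|;\,\mathcal R,\lambda<0\big]\lesssim\frac1S\int_0^\infty(1+\zeta)\mathrm e^{-\varepsilon\zeta/2}d\zeta\lesssim\frac1S. \tag{13}
$$

We use these estimates as follows. If a scenario function $V\ge0$ satisfies $\mathbb E[V;\mathcal R]\to0$, then $\mathbb E[V\mid\mathbb D]\to0$ and $\hat{\mathbb E}V\to0$. This follows from Markov's inequality, because $\mathcal R$ is determined by the data and $\mathbb P(\mathcal R\mid\lambda>0)\to1$. In particular, $\mathbb P(\mathcal G\mid\mathbb D)\to1$ and $\hat{\mathbb P}(\mathcal G)\to1$.

*Step 3: Proof of (a).* Write $z_{T+k}=a^kz_T+z_k'$. Given $\lambda$, the process $z'$ is centered and independent of the past. On $\mathcal G$,

$$
\sum_ka^k|z_T|\le2\kappa/\lambda\le2T/\sqrt S.
$$

The argument for (11) shows that $\sum_ku_kz_k'$ has standard deviation $\lesssim T/\kappa$ on $\mathcal G$. Chebyshev's inequality proves (a).

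Also, $\mathrm{Var}(z_k'\mid\lambda)\le\kappa$ on $\mathcal G$. Thus $\hat{\mathbb E}[z_k';\mathcal G]$ is zero in the exact case and has mean absolute value at most $\sqrt{\kappa/K}$ in the sampled case. Therefore

$$
\sum_{k<H}\big|\hat{\mathbb E}[z_{T+k};\mathcal G]\big|=o(T). \tag{14}
$$

*Step 4: A lower bound from the mirror images.* Let $\mathcal F$ be the event that $\mu\le-1/\kappa$, that $a^{-k}z_{T+k}\le2\kappa$ for all $k<H$, and that $a^{-k}z_{T+k}\le-1$ for $1/\Lambda\le k<H$.

Condition on $(\lambda,z_T)$ with $\mu\le-1/\kappa$ and $|z_T|\le\kappa$. The process $a^{-k}z_{T+k}$ has the law of $z_T+W(s_k)$, where $W$ is a Brownian motion and

$$
s_k=\frac{1-a^{-2k}}{2|\mu|}.
$$

We have $s_k\le\kappa/2$ for all $k$, and $s_k\ge(1-\mathrm e^{-2})/2>1/3$ for $k\ge1/\Lambda$. Hence $\mathcal F$ occurs if $W$ stays within $\kappa$ of $g(s)=-3\kappa\min(3s,1)$ on $[0,\kappa/2]$.

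By the Cameron–Martin formula, symmetry, and Jensen's inequality, this has probability at least

$$
\mathrm e^{-\frac12\int g'^2}\,\mathbb P\Big(\sup_{s\le\kappa/2}|W(s)|\le\kappa\Big)\ge\tfrac12\mathrm e^{-14\sqrt S}.
$$

Here we used $\int g'^2=27\kappa^2$ and Kolmogorov's maximal inequality.

Let $V=a^T\mathbf 1_{\mathcal F}$. Lemma 2, applied to $f=\mathbb E[V\mid\lambda,z_T]$, gives

$$
\mathbb E[V\mid\mathbb D]\ge\tfrac12\mathrm e^{-14\sqrt S}\,\mathbb P(\mathcal G\mid\mathbb D).
$$

Since $0\le V\le\mathrm e^S$, the relative variance of its sample mean is at most $\mathrm e^S/(K\,\mathbb E[V\mid\mathbb D])\to0$. In both cases, therefore, $\hat{\mathbb E}V\ge\frac18\mathrm e^{-14\sqrt S}$ with probability tending to one.

On $\mathcal F$, we have $-z_{T+k}\ge a^T\mathrm e^{\varepsilon S^{3/4}}$ for $(1+\varepsilon)T\le k<H$. For these $k$,

$$
\hat{\mathbb E}[-z_{T+k};\mathcal F]\ge\Xi:=\tfrac18\exp\big(\varepsilon S^{3/4}-14\sqrt S\big)\to\infty.
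$$

Positive values of $z_{T+k}$ on $\mathcal F$ occur only for $k<1/\Lambda$, and their sum is $\lesssim\kappa/\Lambda=o(T)$. Apply (1) with the disjoint union $\mathcal A=\mathcal G\cup\mathcal F$, and use (14). With probability tending to one, for all $u$ and $\tau\le1/2$,

$$
\mathrm{CVaR}_\tau(Z(u))\ge T(b-\bar u)+\Xi\sum_{k\ge(1+\varepsilon)T}u_k-o(T). \tag{15}
$$

*Step 5: Proof of (b)–(d).* For $\omega=0$, the minimizer is $u=0$. For $\omega>0$, comparison with $u=0$ shows that every minimizer has CVaR at most $bT$. Since $\bar u\le h$ and $\Xi\to\infty$, (15) proves (b). As $\varepsilon$ is arbitrary, all minimizers satisfy $\bar u\le\min(h,1)+o(1)$.

For (c), let $u_k^\circ=\mathbf 1\{k<(1-\varepsilon)T\}$ for $k<H$. By (11) and (13), $\hat{\mathbb E}|\sum_ku_k^\circ z_{T+k}|=o(T)$. Then (1) gives

$$
\mathrm{CVaR}_\alpha(Z(u^\circ))\le T\big(b-\min(h,1-\varepsilon)\big)+o(T).
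$$

By (15), every CVaR minimizer has $\bar u\ge\min(h,1-\varepsilon)-o(1)$. Let $\varepsilon\to0$.

For (d), take $u\equiv1$. For $\lambda<0$ and $k<H$, the weight in (13) is at least $a^{-H}$. Hence (11), (13), and $\hat{\mathbb P}(\lambda<0)\to0$ give $\hat{\mathbb E}|\tilde Z(u)-T(b-h)|=o(T)$. The minimal CVaR is therefore at most $T(b-h)+o(T)$.

On $\mathcal G$ we have $\tilde Z=Z$. Thus (1) and (14) bound the CVaR of $\tilde Z(u)$ below by $T(b-\bar u)-o(T)$ for every $u$. This proves (d).

Finally, $Z$ and $\tilde Z$ have the same sign. By (a), (c), and (d), the attempt with $\omega=1$ has violation probability tending to zero in the stated success cases. If $b>\min(h,1)$, every candidate obtained from $Z$ has violation probability tending to one. The three properties in Section 2 complete the proof. ∎

For $1<b<h$, the constant input $u\equiv1$ thus has vanishing risk, while every candidate of the procedure has risk tending to one. Neither a better calibration schedule nor a larger validation set can make these candidates safe. The remedy in (d) is an explicit instance of scenario-wise scaling [6], and it preserves both convexity and the chance constraint.

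**Remark 2 (Budget search).** The proof of (b) uses only that the candidate has CVaR of order at most $T$. It therefore also covers ALSO-X and ALSO-X# [4, 5] at any fixed $\tau\le1/2$. These methods minimize $\tau z+\mathbb E(Z-z)_+$ under a cost budget, with $z=0$ or $z\le0$, respectively. Comparison with $(u,z)=(0,0)$ bounds the CVaR of their candidates by $bT/\tau$.

**Remark 3 (More scenarios can hurt).** Suppose instead that $K=\lceil S\rceil$. By Step 2, with probability tending to one no training scenario is unstable, so $Z=\tilde Z$ on the training set. The proof of (d) needs only $K/\kappa\to\infty$. Hence the unmodified procedure succeeds for all $b<h$. For $1<b<h$, enlarging the training set to $\mathrm e^{2S}$ scenarios turns this success into failure.

## 6 Conclusion

For stable latent linear systems with Gaussian priors and noise, bounded inputs, and open-loop data, the posterior CVaR of the terminal output magnitude stays bounded up to the record length and explodes beyond it. Better sensors and stronger excitation do not change the leading-order threshold. In the yield example, the same threshold determines exactly which targets the calibrated procedure certifies, to leading order, and rescaling by the scenario's growth factor removes the loss.

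The lower bounds require prior mass on unstable models. Failure of the procedure itself is proved only for the example. The behavior for $H=T+o(T)$ and the critical horizon for general bounded priors remain open.
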